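\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\fA}{\mathfrak A}
\newcommand{\WB}{\widetilde W_B}
\newcommand{\WC}{\widetilde W_C}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of exact controllability of well-posed\\
linear port-Hamiltonian systems with full boundary control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jacob and Kaiser proved that a well-posed first order linear port-Hamiltonian system on a bounded interval, with full boundary control and no internal damping, is exactly controllable. We obtain this theorem from two integrations by parts and Hilbert space duality. The proof uses no stability theory, feedback or diagonalization, and it applies to every Lipschitz continuous, positive definite Hamiltonian density. An additional integrating factor extends the result to an arbitrary bounded zeroth order term, and hence to internal damping.
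\end{abstract}

\section{Introduction}\label{intro}

The subject of this note is the boundary controlled port-Hamiltonian system
\begin{align}
\frac{\partial x}{\partial t}(\zeta,t)&=\Big(P_1\frac{\partial}{\partial\zeta}+P_0\Big)\big(\cH(\zeta)x(\zeta,t)\big),\nonumber\\
x(\zeta,0)&=x_0(\zeta),\label{pde}\\
u(t)&=\WB\begin{bmatrix}(\cH x)(1,t)\\(\cH x)(0,t)\end{bmatrix},\nonumber
\end{align}
for $\zeta\in[0,1]$ and $t\ge0$. Our standing assumptions are as follows. The matrix $P_1\in\C^{n\times n}$ is Hermitian and invertible, and $\WB\in\C^{n\times 2n}$ has rank $n$ (full boundary control). The density $\cH:[0,1]\to\C^{n\times n}$ is Lipschitz continuous with Hermitian positive definite values. Except in Section~\ref{damping}, the matrix $P_0\in\C^{n\times n}$ is skew-adjoint (no internal damping). Transport equations, strings and Timoshenko beams can be written in this form, see \cite{JZ12}.

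Jacob and Kaiser \cite{JK19} showed that \eqref{pde} is exactly controllable if it is well-posed. They assume that $\cH,\cH^{-1}\in L^\infty$ and that $P_1\cH=S^{-1}\Delta S$, with $\Delta$ diagonal and $S$, $S^{-1}$, $\Delta$ of class $C^1$. Then $\cH=P_1^{-1}S^{-1}\Delta S$ is of class $C^1$, so all their systems satisfy our assumptions. Their proof first treats impedance energy preserving systems, by means of a stabilization result and a theorem relating optimizability to exact controllability. It then reaches a general $\WB$ through a matrix lemma, a rescaling and the feedback theory of regular linear systems. Jacob and Zwart \cite{JZ21} gave a short proof of the dual statement under the extra hypothesis that the semigroup is strongly stable. A counterpart for second order systems is due to Elghazi, Jacob and Zwart \cite{EJZ26}. Also closely related are the sideways energy estimates for contraction semigroups in \cite[Lemma 9.1.2]{JZ12} and \cite{RG25}, and the classical results of Russell \cite{Rus78} and of Li and Rao \cite{LR03} on hyperbolic systems in characteristic form.

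We give a direct proof of the full theorem, which treats all matrices $\WB$ at once. It rests on two observations. First, the boundary values of any classical solution bound its energy, whatever boundary condition it satisfies. This is seen by differentiating the single function
\[
L(t)=(t-a)\int_0^1 z^*\cH z\,d\zeta+\int_0^1 e^{k\zeta}z^*P_1^{-1}z\,d\zeta .
\]
Second, the solutions of the adjoint system satisfy the same differential equation, and the adjoint of the input map determines all of their $2n$ boundary values.

The tools are classical. Duality between controllability and observability goes back to Dolecki and Russell \cite{DR77}, and its combination with multipliers is the method of Lions \cite{Lio88}, see also Komornik \cite{Kom94}. The second term of $L$ is the multiplier functional that Mora and Morris \cite{MM24} used to estimate decay rates of port-Hamiltonian systems. Our contribution is to apply it without any boundary condition, which makes the detour through stability and feedback unnecessary. In Section~\ref{damping} we also remove the assumption on $P_0$, as asked for in the concluding sections of \cite{JK19} and \cite{JZ21}.

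\section{Background on port-Hamiltonian systems}\label{background}

The state space is $X=L^2((0,1);\C^n)$, with inner product $\langle x,z\rangle=\int_0^1z^*\cH x\,d\zeta$ and the corresponding norm $\|\cdot\|$. We write $|\cdot|$ for the Euclidean norm and for the induced matrix norm, and a prime for $d/d\zeta$. On $\cD(\fA)=\{x\in X\mid \cH x\in H^1((0,1);\C^n)\}$ let
\[
\fA x=P_1(\cH x)'+P_0\cH x,\qquad
\gamma x=\begin{bmatrix}(\cH x)(1)\\(\cH x)(0)\end{bmatrix}.
\]
The map $\gamma$ is onto $\C^{2n}$, as one sees by taking $\cH x$ affine. With the invertible Hermitian matrix $Q=\diag(P_1,-P_1)$, integration by parts gives Green's identity
\begin{equation}\label{green}
\langle\fA x,z\rangle+\langle x,\fA z\rangle=(\gamma z)^*Q\,\gamma x,\qquad x,z\in\cD(\fA).
\end{equation}

A \emph{classical solution} of $\dot x=\fA x$ on $[0,\tau]$ is a function $x\in C^1([0,\tau];X)$ with values in $\cD(\fA)$ that satisfies this equation. For such a function $\cH x$ is continuous with values in $H^1$, so $\gamma x$ is continuous.

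Let $A$ be the restriction of $\fA$ to $\cD(A)=\ker(\WB\gamma)$. Suppose that $A$ generates a strongly continuous semigroup $(T(t))_{t\ge0}$. Then for all $x_0\in\cD(\fA)$ and $u\in C^2([0,\tau];\C^n)$ with $u(0)=\WB\gamma x_0$ there is a unique classical solution with $x(0)=x_0$ and $\WB\gamma x=u$, see \cite[Lemma 13.1.5]{JZ12}. The next two definitions are those of \cite{JK19}.

\begin{definition}
The system \eqref{pde} is \emph{well-posed} if $A$ generates a strongly continuous semigroup and there are $t_0,m>0$ such that these classical solutions satisfy
\[
\|x(t_0)\|^2\le m\Big(\|x_0\|^2+\int_0^{t_0}|u(t)|^2\,dt\Big).
\]
\end{definition}

Let \eqref{pde} be well-posed and $\tau>0$. For $x_0=0$ and $u\in C_c^\infty((0,\tau);\C^n)$ put $\Phi_\tau u=x(\tau)$. Iterating the estimate, and delaying $u$ if $\tau$ is not a multiple of $t_0$, shows that $\Phi_\tau$ extends to a bounded operator
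\[
\Phi_\tau:L^2((0,\tau);\C^n)\to X .
\]
For $u\in L^2$, the vector $\Phi_\tau u$ is the value at time $\tau$ of the mild solution starting at $0$.

\begin{definition}
A well-posed system \eqref{pde} is \emph{exactly controllable} if $\Phi_\tau$ is surjective for some $\tau>0$.
\end{definition}

\section{Exact controllability of well-posed systems}\label{main}

\begin{theorem}\label{thm}
Under the standing assumptions, if the port-Hamiltonian system \eqref{pde} is well-posed, then it is exactly controllable. The control time can be chosen independently of $\WB$.
\end{theorem}

We prepare the proof with two lemmas. No boundary condition is imposed in the first one.

\begin{lemma}\label{obs}
There are $\tau,c>0$ such that every classical solution of $\dot z=\fA z$ on $[0,\tau]$ satisfies
\begin{equation}\label{obsineq}
\|z(0)\|^2+\|z(\tau)\|^2\le c\int_0^\tau|\gamma z(t)|^2\,dt .
\end{equation}
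\end{lemma}

\begin{proof}
The Hermitian matrix function $R=\cH'+P_1^{-1}P_0\cH+(P_1^{-1}P_0\cH)^*$ is essentially bounded, and $\cH$ is uniformly positive. So we can fix $k\ge0$ with $k\cH-R\ge\cH$ almost everywhere, and then $a>1$ such that
\[
V(z):=\int_0^1e^{k\zeta}z^*P_1^{-1}z\,d\zeta
\quad\text{satisfies}\quad |V(z)|\le(a-1)\|z\|^2,\qquad z\in X.
\]
Put $\tau=2a$ and let $z$ be a classical solution on $[0,\tau]$. Since $\cH^{-1}$ is Lipschitz, $z(t)\in H^1$, and the product rule gives $2\re z^*(\cH z)'=(z^*\cH z)'+z^*\cH'z$. Hence
\[
2\re z^*P_1^{-1}\dot z=(z^*\cH z)'+z^*Rz .
\]
Multiplying by $e^{k\zeta}$ and integrating by parts, we get
\begin{equation}\label{mult}
\frac{d}{dt}V(z)=\Big[e^{k\zeta}z^*\cH z\Big]_0^1-\int_0^1e^{k\zeta}z^*(k\cH-R)z\,d\zeta .
\end{equation}
The right-hand side is at most $c_1|\gamma z|^2-\|z\|^2$, where $c_1=e^k|\cH(1)^{-1}|$. Moreover, $\frac{d}{dt}\|z\|^2=(\gamma z)^*Q\gamma z$ by \eqref{green}. Therefore
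\[
L(t):=(t-a)\|z(t)\|^2+V(z(t))
\]
satisfies, with $c=a|Q|+c_1$,
\[
\dot L\le\|z\|^2+(t-a)(\gamma z)^*Q\gamma z+c_1|\gamma z|^2-\|z\|^2\le c|\gamma z|^2 .
\]
By the choice of $a$ we have $L(0)\le-\|z(0)\|^2$ and $L(\tau)\ge\|z(\tau)\|^2$. Integration over $[0,\tau]$ gives \eqref{obsineq}.
\end{proof}

\begin{lemma}\label{adj}
Let $z\in\cD(A^*)$. Then $z\in\cD(\fA)$, $A^*z=-\fA z$ and $Q\gamma z\in\ran\WB^*$.
\end{lemma}

\begin{proof}
For $\varphi\in C_c^\infty((0,1);\C^n)$ and $x=\cH^{-1}\varphi\in\cD(A)$, the identity $\langle Ax,z\rangle=\langle x,A^*z\rangle$ reads
\[
\int_0^1(\cH z)^*(P_1\varphi'+P_0\varphi)\,d\zeta=\int_0^1(A^*z)^*\varphi\,d\zeta .
\]
By the definition of the weak derivative, $\cH z\in H^1$ and $A^*z=-\fA z$. Now \eqref{green} gives $(\gamma z)^*Q\gamma x=0$ for all $x\in\cD(A)$. As $\gamma\cD(A)=\ker\WB$, this means that $Q\gamma z\in(\ker\WB)^\perp=\ran\WB^*$.
\end{proof}

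\begin{proof}[Proof of Theorem \ref{thm}]
Take $\tau$ and $c$ from Lemma~\ref{obs}. Let $z_1\in\cD(A^*)$ and $z(t)=T(\tau-t)^*z_1$. The adjoint semigroup has generator $A^*$, so by Lemma~\ref{adj} the function $z$ is a classical solution of $\dot z=\fA z$, and
\[
Q\gamma z(t)=\WB^*v(t)
\]
for some $v(t)\in\C^n$. The function $v$ is continuous because $\WB^*$ is injective.

Let $x$ be the classical solution with $x(0)=0$ and input $u\in C_c^\infty((0,\tau);\C^n)$. By \eqref{green},
\[
\frac{d}{dt}\langle x,z\rangle=(Q\gamma z)^*\gamma x=v^*\WB\gamma x=v^*u .
\]
Thus $\langle\Phi_\tau u,z_1\rangle=\int_0^\tau v^*u\,dt$ for a dense set of inputs, that is, $\Phi_\tau^*z_1=v$. Lemma~\ref{obs} now yields
\[
\|z_1\|^2\le c\int_0^\tau|Q^{-1}\WB^*v(t)|^2\,dt\le c\,|Q^{-1}\WB^*|^2\,\|\Phi_\tau^*z_1\|_{L^2}^2 .
\]
Since $\cD(A^*)$ is dense, this holds for all $z_1\in X$. Hence $\Phi_\tau\Phi_\tau^*$ is coercive and therefore invertible. For any $x_1\in X$, the input $u=\Phi_\tau^*(\Phi_\tau\Phi_\tau^*)^{-1}x_1$ steers $0$ to $x_1$ in time $\tau$.
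\end{proof}

\section{Systems with internal damping}\label{damping}

The proof of Theorem~\ref{thm} is complete. We now show that the same function $L$ also handles a general zeroth order term. The definitions of Section~\ref{background} are unchanged.

\begin{theorem}\label{thm2}
Let $P_0\in L^\infty((0,1);\C^{n\times n})$ be arbitrary, and let $P_1$, $\cH$ and $\WB$ satisfy the standing assumptions.
\begin{enumerate}
\item If \eqref{pde} is well-posed, then it is exactly controllable.
\item Suppose that $A$ generates a strongly continuous semigroup, and let $\WC\in\C^{n\times2n}$ be such that $\left[\begin{smallmatrix}\WB\\ \WC\end{smallmatrix}\right]$ is invertible. Then the output $\WC\gamma x$ is exactly observable: there are $\tau,C>0$ with
\[
\|x_0\|^2\le C\int_0^\tau|\WC\gamma T(t)x_0|^2\,dt,\qquad x_0\in\cD(A).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We first check that Lemma~\ref{obs} remains true. Let $\omega$ be twice the norm of the operator $x\mapsto P_0\cH x$ on $X$. Identity \eqref{green} for $P_0=0$ shows that classical solutions satisfy
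\[
\Big|\frac{d}{dt}\|z\|^2-(\gamma z)^*Q\gamma z\Big|\le\omega\|z\|^2 .
\]
Choose $k\ge0$ so large that $k\cH-R\ge\cH\pm\omega P_1^{-1}$ almost everywhere, for both signs. Define $V$, $a$, $\tau$, $c_1$, $c$ and $L$ as before. The derivation of \eqref{mult} did not use that $P_0$ is skew-adjoint or constant, and \eqref{mult} now gives
\[
\frac{d}{dt}V(z)\le c_1|\gamma z|^2-\|z\|^2-\omega|V(z)| .
\]
Consequently, for $t\ne a$,
\[
\dot L\le c|\gamma z|^2+\omega\big(|t-a|\,\|z\|^2-|V(z)|\big)\le c|\gamma z|^2+\omega\sgn(t-a)L ,
\]
and so $\frac{d}{dt}\big(e^{-\omega|t-a|}L\big)\le c|\gamma z|^2$. Integration over $[0,2a]$ gives \eqref{obsineq} with $ce^{\omega a}$ in place of $c$.

For part 1, let $\fA^\sharp z=P_1(\cH z)'-P_0^*\cH z$ on $\cD(\fA)$. Then \eqref{green} holds with $\fA^\sharp z$ in place of $\fA z$, and the proof of Lemma~\ref{adj} gives $A^*z=-\fA^\sharp z$ and $Q\gamma z\in\ran\WB^*$ for $z\in\cD(A^*)$. Hence $T(\tau-t)^*z_1$ solves $\dot z=\fA^\sharp z$. We have just proved Lemma~\ref{obs} for this equation, so the proof of Theorem~\ref{thm} applies unchanged.

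For part 2, apply \eqref{obsineq} to $z(t)=T(t)x_0$. Since $\WB\gamma z=0$, the invertibility assumption bounds $|\gamma z|$ by a constant multiple of $|\WC\gamma z|$.
\end{proof}

\section{Example: a string with forces at both ends}

Let $\rho,\sigma\in C^1([0,1])$ be positive and consider
\[
\rho\,w_{tt}=(\sigma w_\zeta)_\zeta,\qquad
u(t)=\begin{bmatrix}(\sigma w_\zeta)(1,t)\\(\sigma w_\zeta)(0,t)\end{bmatrix}.
\]
In the variables $x=(\rho w_t,w_\zeta)^\top$ this is \eqref{pde} with $P_0=0$ and
\[
P_1=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
\cH=\begin{bmatrix}\rho^{-1}&0\\0&\sigma\end{bmatrix},\qquad
\WB=\begin{bmatrix}0&1&0&0\\0&0&0&1\end{bmatrix}.
\]
By \eqref{green}, $\re\langle Ax,x\rangle=0$ on $\cD(A)$, so $A$ generates a contraction semigroup \cite[Theorem 7.2.4]{JZ12}. The matrix $P_1\cH$ has the simple eigenvalues $\pm\sqrt{\sigma/\rho}$ and a $C^1$ diagonalization. In this situation generation implies well-posedness \cite[Theorem 13.2.2]{JZ12}.

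Here $V=2\re\int_0^1e^{k\zeta}\rho\,\overline{w_t}\,w_\zeta\,d\zeta$, which is the familiar multiplier for the wave equation. Since $R=\cH'$ and $|x^*P_1^{-1}x|\le\sqrt{\rho/\sigma}\;x^*\cH x$, the proof of Theorem~\ref{thm} gives exact controllability in time
\[
\tau=2+2e^k\,\big\|\sqrt{\rho/\sigma}\big\|_\infty,\qquad
k=1+\max\big\{\|\rho'/\rho\|_\infty,\ \|\sigma'/\sigma\|_\infty\big\}.
\]

\section{Conclusions}

For first order port-Hamiltonian systems on an interval with full boundary control and a Lipschitz, positive definite density, exact controllability follows from well-posedness by Green's identity, one multiplier identity and duality. The matrix $\WB$ enters the argument only through the relation $(\ker\WB)^\perp=\ran\WB^*$, and a bounded zeroth order term costs only an integrating factor. The control time obtained in this way is explicit, but in general it is not the minimal one.

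\end{document}
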